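# Network Jackknife for Cycles of Growing Length (Log Counts and Raw Counts)

Claude

*Autonomous unpublished manuscript*

## 1 Consistency of Jackknife Estimate on Log k-cycle Counts

**Theorem 1.1.** *Let $G_n$ have i.i.d. uniform latent positions $\xi_1,\dots,\xi_n$ in $[0,1]$ and, given these, independent edges with probabilities $\rho_nw(\xi_i,\xi_j)$. Assume that the graphon satisfies $0<a\le w\le b$, with $b\rho_n\le1$, and that its degree function $\int w(\cdot,y)\,dy$ is not a.e. constant. Let $k=k_n$ and $\rho_n$ satisfy*

$$\log n\le k\le n-1,\qquad n\rho_n/\log^8n\to\infty .$$

*Write $X(G)$ for the number of $k$-cycles in a graph $G$, and put*

$$Z=\log(1+X(G_n)),\qquad Z_i=\log(1+X(G_n-i)),\qquad \hat V=\sum_{i=1}^n(Z_i-\bar Z)^2,$$

*where $\bar Z$ is the mean of the $Z_i$. Then*

$$E\left|\frac{\hat V}{\operatorname{Var}Z_1}-1\right|\to0,\qquad \frac{\operatorname{Var}Z}{\operatorname{Var}Z_1}\to1,\qquad \frac{Z-EZ}{\sqrt{\hat V}}\Rightarrow N(0,1). \tag{1}$$

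*If also $k/n\to\alpha\in[0,1]$, then $nk^{-2}\operatorname{Var}Z\to\operatorname{Var}\psi(\xi_1)>0$, with $\psi$ defined as follows. Let $T$ be the integral operator of $w$. There is a unique pair $\kappa>0$, $u:[0,1]\to[a/b,b/a]$, up to null sets, with*

$$\kappa u=T(u/D),\qquad \int\frac{u^2-1}{D}=0,\qquad D:=1-\alpha+\alpha u^2. \tag{2}$$

*Take $\psi=\alpha^{-1}\log D$ for $\alpha>0$, and $\psi=u^2-1$ for $\alpha=0$.*

Theorem 1.1 of Lin's note *Jackknife Estimate of Large Networks* states that the jackknife for the raw $k$-cycle count is asymptotically unbiased when $k^2\ll n$. Its error terms are not tracked in $k$. Lin, Lunde and Sarkar (2020) treat consistency for fixed motifs and smooth functions of them. Later work on sparse and degenerate regimes, such as Chatterjee et al. (2025) and Le Minh (2026), also keeps the motif size fixed. Juergens (2025) allows U-statistics of growing order $o(n)$ whose Hájek projection dominates.

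The theorem above passes the barrier $k\asymp\sqrt n$, where the Hájek projection of the count stops dominating. It reaches $k=n-1$, where each $Z_i$ counts Hamilton cycles. Section 2 finds the exact range for the raw count and shows that the change of scale is needed. We do not claim that the exponent 8 is optimal, and we do not treat stars.

Equation (2) gives the leading eigenfunction of $T$ at $\alpha=0$. At $\alpha=1$ it is Sinkhorn scaling, which is known to govern the exponential growth of permanents (Bochi, Iommi and Ponce, 2015). For constant $w$, which we exclude, Janson (1994) obtained log-normal limits for Hamilton cycle counts. Those fluctuations come from the edges, whereas ours come from the latent positions.

**Proof 1.1.**

By passing to subsequences we may assume $k/n\to\alpha$. Write

$$\rho=\rho_n,\quad d=n\rho,\quad N=n-1,\quad \theta=a/b,\quad s=\frac{k^2}{nd},\quad w_{ij}=w(\xi_i,\xi_j).$$

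Constants $c,C>0$ depend only on $a,b$ and may change from line to line, $n$ is large, and $(N)_q$ is the falling factorial.

Step 1 reduces the theorem to an expansion of $Z_1-Z_2$. Steps 2 and 3 describe a typical cycle given the latent positions. Steps 4 and 5 show that the observed graph has many cycles and that they share few edges. Steps 6 and 7 deduce the expansion.

**Step 1. Reduction to two leave-one-out values.** Generate the edges using independent uniform variables $U_{ij}$. Let $F$ be a square-integrable function of the variables $\xi_i,U_{ij}$ of $N$ nodes, invariant under relabelling. Let $F_i$ be its value when node $i$ of $G_n$ is left out. In the Hoeffding decomposition of $F$, let $V_j$ be the total variance of the components whose variables involve exactly $j$ nodes.

The pair $(F_1,F_2)$ is distributed as $F$ before and after resampling all variables that involve one node. Hence

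$$E\sum_{i=1}^n(F_i-\bar F)^2=\frac N2E(F_1-F_2)^2=\sum_{j\ge1}jV_j\ \ge\ \sum_{j\ge1}V_j=\operatorname{Var}F_1. \tag{3}$$

This is the argument of Efron and Stein (1981). The inequality for networks appears in Lin, Lunde and Sarkar (2020).

Suppose that $c_n>0$, that $\psi_n$ are uniformly bounded functions with $\liminf\operatorname{Var}\psi_n(\xi_1)>0$, and that

$$E\big[Z_1-Z_2+c_n(\psi_n(\xi_1)-\psi_n(\xi_2))\big]^2=o(c_n^2). \tag{4}$$

Put $v_n=nc_n^2\operatorname{Var}\psi_n(\xi_1)$ and $F_i=Z_i-c_n\sum_{j\ne i}\psi_n(\xi_j)$. By (3), both $E\sum(F_i-\bar F)^2$ and $\operatorname{Var}F_1$ are $o(v_n)$. The law of large numbers and the central limit theorem for the bounded variables $\psi_n(\xi_j)$ then give

$$\hat V/v_n\to1\ \text{in }L^1,\qquad \operatorname{Var}Z_1/v_n\to1,\qquad (Z_1-EZ_1)/\sqrt{v_n}\Rightarrow N(0,1). \tag{5}$$

We prove (4) with $c_n=k/n$ and $\psi_n=\psi$, using the lower bound on $k$ only in the form $k\ge\frac12\log n$. Thus (5) also holds for a graph on $n+1$ nodes with the same $k$ and $\rho$, which gives the assertions about $Z$.

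**Step 2. The equation (2).** Consider the closed convex set $\{\theta\le u\le1/\theta\}\subset L^2$. Map $u$ to the positive multiple of $T(u/D)$ that satisfies the integral constraint in (2). This multiple exists and is unique, because $(y-1)/(1-\alpha+\alpha y)$ is strictly increasing and vanishes at $y=1$.

The values of the image have ratios in $[\theta,1/\theta]$, and $1$ lies between their infimum and supremum. So the set is mapped into itself. The map is continuous and $T$ is compact, so Schauder's theorem gives a solution.

For any solution, put

$$r=u^2/D,\qquad K(x,y)=\frac{w(x,y)u(y)}{\kappa u(x)D(y)}.$$

The constraint gives $\int r=\int1/D=1$. The kernel $K$ is Markov, is reversible with respect to $r$, and satisfies $c\le K\le C$.

Let primes denote a second solution, and put $g=u'/u$. Then

$$\frac{\kappa'}{\kappa}\,g(x)=\int K(x,y)\,g(y)\frac{D(y)}{D'(y)}\,dy. \tag{6}$$

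Take logarithms, apply Jensen's inequality and integrate against $r$. This gives $\log(\kappa'/\kappa)\ge\int r\log(D/D')$. Adding the symmetric inequality yields $0\ge\int(r-r')\log(D/D')$.

Both $r$ and $D$ are nondecreasing functions of $u$, so the integrand is nonnegative. Equality therefore holds in Jensen's inequality, and $gD/D'$ is constant. By (6), $g$ is constant, and the constraint forces $g=1$. This proves uniqueness.

If $\psi$ were constant, then $u$ and hence $T1$ would be constant. Thus $\operatorname{Var}\psi(\xi_1)>0$.

Finally, let $\tilde w$ be the average of $w$ over the cells of an $m\times m$ grid, and mark its associated objects with tildes. The solution $\tilde u$ is a step function. As $m\to\infty$, $\tilde T\to T$ in operator norm. By compactness of $T$, the functions $\tilde u$ are precompact in $L^2$, and each limit point solves (2). Hence $\tilde u\to u$ in $L^2$.

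**Step 3. A typical weighted cycle.** In Steps 3 to 5 we work on $N$ nodes. Given $\xi$, let $\mu$ be the law on sequences $(v_j)_{j\in\mathbb Z_k}$ of distinct nodes with probability proportional to $\prod_jw_{v_jv_{j+1}}$. We also regard $\mu$ as a law on cycles $\gamma$. For any $q$ distinct positions,

$$\mu(v_{j_1}=i_1,\dots,v_{j_q}=i_q)\le\theta^{-4q}/(N)_q\le(C/n)^q. \tag{7}$$

Indeed, two such events with distinct nodes are related by a permutation moving at most $2q$ nodes, which changes at most $4q$ edge weights. Also $(N)_q\ge(N/e)^q$.

For $x\in[0,1]$ define

$$R_x(\gamma)=\frac1k\sum_j\frac{w(x,\xi_{v_{j-1}})\,w(x,\xi_{v_{j+1}})}{w_{v_{j-1}v_j}\,w_{v_jv_{j+1}}}\in[\theta^2,\theta^{-2}].$$

This is the average factor by which the weight of $\gamma$ changes when one of its nodes is replaced by a node at position $x$. Let $x$ be uniform and independent of $\xi$. We claim that for each $\epsilon\in(0,1)$, with probability tending to one,

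$$\mu\big(|R_x-u(x)^2|>3\epsilon\big)\le e^{-c\epsilon^2k}. \tag{8}$$

*Step graphons.* First let $w$ be constant on the cells of an $m\times m$ grid. The class sizes satisfy $n_l/N\to1/m$ almost surely. Let $Q$ be the law of $k$ steps of the stationary chain $K$ on the classes. For a class sequence $\mathbf l=(l_1,\dots,l_k)$, let $\mathbf k=(k_1,\dots,k_m)$ be its class counts.

The $\mu$-probability of $\mathbf l$ is proportional to $\prod_jw(l_j,l_{j+1})\prod_l(n_l)_{k_l}$. By telescoping, $Q(\mathbf l)$ is within a constant factor of $(m\kappa)^{-k}\prod_j\big(w(l_j,l_{j+1})/D_{l_j}\big)$. Therefore

$$\mu(\mathbf l)\le C\,Q(\mathbf l)\frac{\Lambda(\mathbf k)}{E_Q\Lambda},\qquad \Lambda(\mathbf k)=\prod_l(n_l)_{k_l}D_l^{k_l}. \tag{9}$$

We show that $\max\Lambda\le e^{o(k)}E_Q\Lambda$. If $\alpha=0$, then $D=1$ and $\Lambda=(N/m)^ke^{o(k)}$ uniformly, which suffices.

If $\alpha>0$, let $\mathbf k^*$ maximize $\Lambda$. Moving one unit from class $l'$ to another class $l$ shows that

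$$(n_l-k_l^*)D_l\le(n_{l'}-k_{l'}^*+1)D_{l'}\quad\text{whenever }k^*_{l'}\ge1.$$

The numbers $y_l=\alpha r_l/m$ sum to $\alpha$ and satisfy $(1/m-y_l)D_l=(1-\alpha)/m$. A limit point of $\mathbf k^*/N$ different from $y$ would be below $y$ at some $l$ and above it at some $l'$, contradicting the display. So $k_l^*/k\to r_l/m$, the stationary law.

By the law of large numbers for $Q$, sequences of total probability at least $1/2$ can be given the counts $\mathbf k^*$ by changing $o(k)$ entries. Such a change alters $Q$ by a factor $e^{o(k)}$, and each resulting sequence has $e^{o(k)}$ preimages. Thus $Q(\mathbf k=\mathbf k^*)\ge e^{-o(k)}$, which suffices. In both cases (9) gives $\mu(\mathbf l)\le e^{o(k)}Q(\mathbf l)$.

Three consecutive states $y,z,y'$ of the stationary chain have density

$$\kappa^{-2}\,\frac{u(y)}{D(y)}\,w(y,z)\,\frac1{D(z)}\,w(z,y')\,\frac{u(y')}{D(y')}.$$

By (2) and $\int1/D=1$, we get $E_QR_x=u(x)^2+O(1/k)$. Since $K\ge c$, two copies of the chain can be coupled to meet in bounded expected time. The Doob martingale of $kR_x$ therefore has increments at most $C$, independently of $m$. Azuma's inequality gives

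$$\mu\big(|R_x-u(x)^2|>\epsilon\big)\le e^{-c\epsilon^2k+o(k)}. \tag{10}$$

*General graphons.* Take $\tilde w$ from Step 2 and put

$$\eta=\|w-\tilde w\|_1,\qquad h_{ij}=|w-\tilde w|(\xi_i,\xi_j)+|w-\tilde w|(x,\xi_i),\qquad H=\sum_jh_{v_jv_{j+1}}.$$

Then $|R_x-\tilde R_x|\le CH/k$, and the two log weights of a cycle differ by at most $H/a$. Consider the event

$$n^{-2}\sum_{i\ne j}h_{ij}\le\sqrt\eta,\qquad |\tilde u(x)^2-u(x)^2|\le\epsilon.$$

By Markov's inequality and Step 2, its probability tends to one as $m\to\infty$, uniformly in $n$. We work on this event.

Let $\tau=\max(1,2/a)$, and split the edges of $\mathbb Z_k$ into three matchings. For each matching, expand $\prod(1+(e^{3\tau h}-1))$ and use (7) with $e^{3\tau h}-1\le Ch$. Hölder's inequality then gives $E_{\tilde\mu}e^{\tau H}\le e^{C\sqrt\eta k}$.

Let $\mathcal E$ be the event in (8). It implies $H>c\epsilon k$ or $|\tilde R_x-\tilde u(x)^2|>\epsilon$. So (10) and the Cauchy–Schwarz and Jensen inequalities give

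$$\tilde\mu(\mathcal E)\le e^{-c\epsilon k+C\sqrt\eta k}+e^{-c\epsilon^2k+o(k)},$$

$$\mu(\mathcal E)\le\tilde\mu(\mathcal E)^{1/2}\,(E_{\tilde\mu}e^{2H/a})^{1/2}\,E_{\tilde\mu}e^{H/a}\le\tilde\mu(\mathcal E)^{1/2}e^{C\sqrt\eta k}.$$

Taking $m$ large and then $n\to\infty$ proves (8).

**Step 4. Repairing a cycle.** Let $e(S,S')$ count ordered adjacent pairs in $S\times S'$. Call a graph on $N$ nodes *good* if its minimum degree is at least $ad/2$ and, for all $S,S'$,

$$a\rho|S||S'|-\Delta\sqrt{|S||S'|}\le e(S,S')\le b\rho|S||S'|+\Delta\sqrt{|S||S'|},\qquad\Delta=C\sqrt{d\log n}. \tag{11}$$

For the adjacency matrix $A$, the matrix Bernstein inequality (Tropp, 2012) gives

$$P\big(\|A-E[A\mid\xi]\|\ge y\mid\xi\big)\le2N\exp\{-y^2/(2bd+2y/3)\}.$$

Together with the Chernoff bound for degrees, this shows that our graph is good with conditional probability at least $1-n^{-10}$.

*Claim. Let $G$ be good and $\sqrt n\le k\le N$. For every $k$-node path $P$ in the complete graph, $P\cup G$ contains a $k$-cycle with at most $C\log n$ edges outside $P$.*

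We use the rotations of Pósa (1976), with unbroken segments as in Krivelevich and Sudakov (2003). Relabel the nodes so that $P=(1,\dots,k)$. Put $t=\lceil\log_2n\rceil$, and cut $\{1,\dots,N\}$ into $100t$ intervals of nearly equal length.

*Growth.* Let $\beta\ge a/(800t)$. If every node of a nonempty set $S$ has at least $\beta d$ neighbours in $S'$, then

$$|S'|\ge\min\{6|S|,\ \beta n/(2b)\}.$$

Otherwise (11) would give $\beta d\le\beta d/2+\sqrt6\Delta$, which is false. Now suppose that $S_0\ne\emptyset$ and that each node of $S_j$ has at least $\beta d$ neighbours in $S_{j+1}+\{-1,0,1\}$. Then $|S_{j+1}|\ge\min\{2|S_j|,\beta n/(6b)\}$, so

$$|S_j|\ge\beta n/(6b)\qquad\text{for }j\ge t. \tag{12}$$

*Exceptional nodes.* For one of the intervals $I$ and a set $B$, define

$$I(B)=\{v:[v-2t-1,v+2t+1]\subset I\setminus B\}.$$

Starting from $B=\emptyset$, repeatedly add to $B$ a node with fewer than $a\rho|I|/4$ neighbours in $I(B)$ for some $I$. This stops before $|B|=\lceil n/t^3\rceil$.

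To see this, suppose that size is reached. Every $I$ then has $|I(B)|\ge|I|/2$, and some set $S$ of at least $cn/t^4$ nodes was added because of the same $I$. Since $I(B)$ only shrinks, $e(S,I(B))\le a\rho|S||I(B)|/2$. By (11), this forces $cd/t^{5/2}\le\Delta$, a contradiction.

Fix the final $B$. Every node outside $B$ has at least $a\rho|I|/4$ neighbours in every $I(B)$.

*Moves.* Relative to a current path, call $v$ *intact* if it is off the path or its path neighbours are $v-1$ and $v+1$. Let $x$ be an end of the path and $v$ an intact $G$-neighbour of $x$. There are two kinds of move:

- If $v$ is off the path, append it.
- If $v$ is on the path, rotate: delete the path edge leading from $v$ towards $x$, and add $xv$.

The new end lies in $\{v-1,v,v+1\}$, the other end is unchanged, and at most three nodes cease to be intact.

Start from $P$ if $k\ge N/2$, and from $(1,\dots,k-4t)$ otherwise. Apply (12), with $\beta=a/4$, to the sets of ends attainable in $j$ moves. Since $|B|=o(n)$, some sequence of $t$ moves puts the first end outside $B$. Another $t$ moves do the same for the second end. The path has gained at most $2t$ nodes, and at most $6t+2$ nodes are not intact.

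*The case $k<N/2$.* The path now has $k-j$ nodes, with $2t\le j\le4t$. Choose two intervals $I,J$ disjoint from it. Append $t$ nodes of $I(B)$ at one end and $j-t$ nodes of $J(B)$ at the other. The ends stay outside $B$, so each step has at least $ad/(800t)$ choices.

By (12), the attainable ends form subsets of $I$ and of $J$, each of size at least $cn/t$. By (11), an edge of $G$ joins these subsets. This edge closes a $k$-cycle.

*The case $k\ge N/2$.* The path now has $k+j$ nodes, with $0\le j\le2t$. Choose three intervals $I_0,I,J$ that lie on it and consist of intact nodes. Rotate one end at a neighbour $v\in I_0(B)$, then delete $j$ nodes from that end. The new end is $v\pm(j+1)\notin B$, and the path has exactly $k$ nodes.

Cut the path at an edge between $I$ and $J$. Rotate the outer end of the part containing $I$ at intact nodes of $I(B)$, and treat the other part likewise with $J(B)$. These rotations fix the cut edge and do not interfere with each other. Their ends stay in $I\setminus B$ and $J\setminus B$ respectively. After $t$ rotations on each side, (12) and (11) again give a closing edge. Both cases add $O(t)$ edges, so the claim is proved.

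Let $X^{(j)}(G)$ count the $k$-cycles of the complete graph with at most $j$ edges outside $G$. Given such a cycle that is not in $G$, remove one edge outside $G$ and apply the claim. The result is counted by $X^{(j-1)}(G)$ and differs from the original in $O(\log n)$ edges, so it has at most $n^{C\log n}$ preimages. Thus, for good $G$ and $k\ge\sqrt n$,

$$X^{(j)}(G)\le e^{jL}X(G),\qquad L=C\log^2n. \tag{13}$$

**Step 5. The number of cycles and their overlap.** For our graph $G$ on $N$ nodes, put $X=X(G)$ and $Y=E[X\mid\xi]$. Note that $Y\ge(cd)^k$. Let $p_e$ be the fraction of the $k$-cycles of $G$ that contain $e$, with $p_e=0$ if $X=0$. Then $\Omega=\sum_ep_e^2\le k$ is the mean number of edges shared by two such cycles. We prove

$$P(X\ge Ye^{-o(k)})\to1,\qquad E\Omega\le Cs\log^4n,\qquad P(|Z_1-Z_2|>C\log^2n)\le Cn^{-10}. \tag{14}$$

Condition on $\xi$ throughout this step. Let

$$\Xi=\sum_{\gamma,\gamma'\subset G}2^{|\gamma\cap\gamma'|},$$

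where $|\gamma\cap\gamma'|$ counts shared edges. Let $Y^2\Gamma$ be the contribution to $E\Xi$ of the pairs that share an edge.

Equal cycles contribute $2^k/Y\le n^{-10}\le s$ to $\Gamma$. For unequal cycles, the shared edges form $j\ge1$ disjoint paths, of lengths $l_1,\dots,l_j\ge1$. By (7), a given such union lies in $\gamma'$ with $\mu$-probability at most $(2k)^j(C/n)^{j+\sum l_i}$. Summing over starting points on $\gamma$ and over lengths,

$$\Gamma\le s+\sum_{j\ge1}\frac1{j!}\Big(\frac{Ck^2}n\sum_{l\ge1}(C/d)^l\Big)^j\le e^{Cs}-1,\qquad EX^2\le E\Xi\le Y^2e^{Cs}. \tag{15}$$

*The case $s\le c_0/\log n$, for a small constant $c_0$.* Janson's inequality (Janson, 1990) states that $P(X\le Y-y)\le\exp(-y^2/(2\bar\Delta))$. Here $\bar\Delta\le Y^2\Gamma$ is the expected number of ordered pairs of cycles in $G$ sharing an edge, equal pairs included. Hence

$$P(X\le Y/2)\le e^{-1/(8\Gamma)}\le n^{-10},\qquad E\Omega\le4\Gamma+kn^{-10}\le Cs.$$

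Also $P(X>n^{10}Y)\le n^{-10}$. The values of $Y$ for $G_n-1$ and $G_n-2$ have ratio in $[\theta^2,\theta^{-2}]$. These facts give (14).

*The case $s>c_0/\log n$.* Here $k\ge\sqrt n$. We adapt the second-moment and overlap argument that Talagrand (2003) used for lower tails of spin glass partition functions.

By (15) and the Paley–Zygmund inequality, $P(X\ge Y/2)\ge e^{-Cs}/4$. With the same $C$, Markov's inequality gives $P(\Xi>8Y^2e^{2Cs})\le e^{-Cs}/8$. Jensen's inequality gives $2^\Omega\le\Xi/X^2$. So, for a suitable $C'$, the set of graphs

$$\mathcal A=\{X\ge Y/2,\ \Omega\le C'(s+1)\}$$

has probability at least $e^{-Cs}/8$.

Take $j=\lceil C''(s+\log n)\rceil$ with $C''$ large. Let $\mathcal B$ be the set of good graphs with $X<Ye^{-jL}/4$, and suppose that $P(\mathcal B)>n^{-10}$. For independent edges, the convex distance inequality (Talagrand, 1995) states that

$$P(\mathcal B)\,P\big(d_T(\cdot,\mathcal B)\ge y\big)\le e^{-y^2/4},\qquad d_T(G',\mathcal B)=\sup_{z\ge0,\ \|z\|_2\le1}\ \min_{G''\in\mathcal B}\ \sum_{e\in G'\triangle G''}z_e.$$

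Some $G'\in\mathcal A$ therefore has $d_T(G',\mathcal B)\le C\sqrt{s+\log n}$. Taking $z_e$ proportional to $p_e(G')$ produces $G''\in\mathcal B$ with

$$\sum_{e\in G'\setminus G''}p_e(G')\le C\sqrt{(s+\log n)\,\Omega(G')}\le j/2.$$

At least half of the cycles of $G'$ thus have at most $j$ edges outside $G''$. So $X^{(j)}(G'')\ge Y/4$, which contradicts (13).

It follows that, with probability at least $1-3n^{-10}$,

$$X\ge Ye^{-jL}/4\qquad\text{and}\qquad\Xi\le n^{10}Y^2e^{Cs}.$$

On this event $\Omega\le CjL\le Cs\log^4n$. Moreover $jL=o(k)$, since $s\le k/d$ and $k\ge\sqrt n$. This gives the first two parts of (14).

Exchanging the labels 1 and 2 shows that $X(G_n-1)\le X^{(2)}(G_n-2)$, and symmetrically. When both graphs are good, (13) gives $|Z_1-Z_2|\le2L$. This is the third part.

**Step 6. Replacing one node by another.** Comparing counts after an exchange of two nodes is an idea from Johansson, Kahn and Vu (2008). We need the comparison to relative error $o(k/n)$, and obtain it by thinning two neighbourhoods to a common law.

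Put $M_i=1+X(G_n-i)$. For a cycle $\gamma$ avoiding $j$, set $R_{ij}(\gamma)=1$ if $i\notin\gamma$. If $i$ has neighbours $v,v'$ on $\gamma$, set $R_{ij}(\gamma)=w_{jv}w_{jv'}/(w_{iv}w_{iv'})$. Define

$$q_{ij}=\frac1{M_j}\Big(1+\sum_{\gamma\subset G_n-j}R_{ij}(\gamma)\Big)\in[\theta^2,\theta^{-2}].$$

On $(0,\infty)$ we use the metric

$$\delta(x,y)=\frac{|x-y|}{\max(x,y)}=1-e^{-|\log(x/y)|}.$$

We show that for $i\ne j$,

$$E\,\delta(M_i,q_{ij}M_j)^2\le CE\Omega/n. \tag{16}$$

Take $i=1$ and $j=2$. Let $G_0=G_n-\{1,2\}$, and let $S_1,S_2$ be the neighbourhoods of 1 and 2 in $G_0$. Let $\pi(v,v')$ count the paths in $G_0$ with $k-1$ nodes and ends $v,v'$. Put

$$f(S)=1+X(G_0)+\sum_{\{v,v'\}\subset S}\pi(v,v'),\qquad \mathcal I(S)=\sum_{v\in S}\frac{(f(S)-f(S\setminus v))^2}{f(S)^2}.$$

Then $f(S_1)=M_2$, $f(S_2)=M_1$ and $\mathcal I\le2$. By exchangeability,

$$\iota:=E\mathcal I(S_1)=E\mathcal I(S_2)\le2E\Omega/N.$$

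Form $S_1^*$ by keeping each $v\in S_1$ independently with probability $\theta w_{2v}/w_{1v}\in[\theta^2,1]$. Form $S_2^*$ from $S_2$ in the same way, with probability $\theta$. Given $G_0$ and $\xi$, the sets $S_1^*,S_2^*$ are i.i.d., and each contains the nodes $v$ independently with probabilities $\theta\rho w_{2v}$.

The conditional means $m_i=E[f(S_i^*)\mid G_n,\xi]$ satisfy $m_i\ge\theta^4f(S_i)$ and

$$m_1=(1-\theta^2)f(\emptyset)+\theta^2q_{12}M_2,\qquad m_2=(1-\theta^2)f(\emptyset)+\theta^2M_1. \tag{17}$$

For a real or complex function $g$ of a random set with independent memberships, the Efron–Stein inequality gives

$$\operatorname{Var}g(S)\le E\sum_{v\in S}|g(S)-g(S\setminus v)|^2. \tag{18}$$

Apply this to $f(S_i^*)$ given $G_n,\xi$. The increments of $f$ increase with the set, so

$$E\,\delta(f(S_i^*),m_i)^2\le E\big(f(S_i^*)/m_i-1\big)^2\le C\iota. \tag{19}$$

When $f(S_2^*)\ge m_2/2$, we have $\mathcal I(S_2^*)\le C\mathcal I(S_2)$. The opposite event has probability at most $C\iota$ by (19). Hence $E\mathcal I(S_2^*)\le C\iota$.

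Next apply (18), given $G_0,\xi$, to $g=e^{\mathrm i\tau\log f}$, and integrate over $\tau\in[0,1]$. The integral $\int_0^1|x^{\mathrm i\tau}-y^{\mathrm i\tau}|^2d\tau$ is within absolute constant factors of $\delta(x,y)^2$. Since the two thinned sets are conditionally i.i.d.,

$$E\,\delta(f(S_1^*),f(S_2^*))^2\le CE\mathcal I(S_2^*)\le C\iota.$$

With (19), this gives $E\delta(m_1,m_2)^2\le C\iota$. Both $M_1$ and $q_{12}M_2$ are at least $f(\emptyset)$, so (17) gives $\delta(M_1,q_{12}M_2)\le\theta^{-2}\delta(m_1,m_2)$. This proves (16).

**Step 7. The expansion.** For $j=1,2$, let $\bar q_j$ be the average of $q_{ij}$ over $3\le i\le n$. All $q_{ij}$ lie in $[\theta^2,\theta^{-2}]$, so

$$\delta(\bar q_1M_1,\bar q_2M_2)\le\frac C{n-2}\sum_{i\ge3}\delta(q_{i1}M_1,q_{i2}M_2).$$

Apply the triangle inequality through $M_i$ to each term, followed by (16) and (14). This gives

$$E\delta(\bar q_1M_1,\bar q_2M_2)^2\le Cs\log^4n/n.$$

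We have $|\log(x/y)|\le(1+|\log(x/y)|)\,\delta(x,y)$, and always $|Z_1-Z_2|\le n^2$. The last part of (14) therefore yields

$$E\big(Z_1-Z_2+\log\bar q_1-\log\bar q_2\big)^2\le C\frac{k^2}{n^2}\cdot\frac{\log^8n}d+Cn^{-6}=o(k^2/n^2). \tag{20}$$

It remains to identify $\bar q_1$. From the definitions,

$$\sum_{i\ne1}(q_{i1}-1)=\frac k{M_1}\sum_{\gamma\subset G_n-1}\big(R_{\xi_1}(\gamma)-1\big).$$

By (8), with probability tending to one, the conditional expected number of cycles in $G_n-1$ with $|R_{\xi_1}-u(\xi_1)^2|>3\epsilon$ is at most $Ye^{-c\epsilon^2k}$. By (14), the total number of cycles is at least $Ye^{-o(k)}\to\infty$ with probability tending to one. Markov's inequality shows that the exceptional cycles form a vanishing fraction of the total. Omitting the term $i=2$ changes the sum by $O(1)=o(k)$. Hence

$$\bar q_1=1+\frac kn\big(u(\xi_1)^2-1+\epsilon_n\big),$$

where $\epsilon_n$ is bounded and tends to zero in probability.

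Since $\bar q_1\ge\theta^2$, bounded convergence gives $(n/k)\log\bar q_1-\psi(\xi_1)\to0$ in $L^2$. The same holds for node 2. Substituting in (20) gives (4), and Step 1 completes the proof. $\square$

## 2 Exact Range of Consistency on Raw k-cycle Counts

**Theorem 2.1.** *Generate $G_n$ as in Theorem 1.1, now with $0\le w\le b$, $b\rho_n\le1$, $n\rho_n\to\infty$ and any sequence $3\le k\le n-1$. Assume that $T$ has a simple eigenvalue $\lambda>0$ exceeding the modulus of every other eigenvalue. Let $w_j$ be the $j$-th iterated kernel of $w$, and put*

$$t_k=\int w_k(x,x)\,dx,\qquad h_k(x)=w_k(x,x)/t_k.$$

*Assume that $t_k>0$ and $\liminf_n\operatorname{Var}h_k(\xi_1)>0$. Let $\hat V$ be the jackknife estimate for*

$$Z_i=\frac{X(G_n-i)}{\binom{n-1}k\rho_n^k}.$$

*Then the following are equivalent:*

1. *$E\hat V/\operatorname{Var}Z_1\to1$.*
2. *$\hat V/\operatorname{Var}Z_1\to1$ in $L^1$.*
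3. *$k^2/n\to0$ and $(\lambda n\rho_n)^k/n\to\infty$.*

The assumptions hold in the setting of Theorem 1.1. Positivity of $w$ gives the spectral gap, by the Perron–Jentzsch theorem. The proof below shows that $h_k\to\phi^2$ as $k\to\infty$, where $\phi$ is the normalized leading eigenfunction, and $\phi^2$ is nonconstant when the degree function is. In that setting, the raw-count jackknife is asymptotically unbiased exactly when $k=o(\sqrt n)$.

The restriction $k^2\ll n$ in Lin's note is therefore sharp. For short cycles, the statement there also needs the second part of condition 3, which fails for example when $k=3$ and $n\rho_n=n^{1/4}$. For fixed $k$, this is the threshold above which Chatterjee et al. (2025) show that the latent positions dominate the variance.

**Proof 2.1.**

The ratios do not depend on the normalization, so take $Z_i=X(G_n-i)$. Keep the notation $\rho,d,N$. Constants may now depend on $w$ and on the sequence $k_n$.

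For $j\ge2$, $w_j(x,y)=\langle w(x,\cdot),T^{j-2}w(\cdot,y)\rangle$. Also $t_j=\operatorname{tr}T^j$, and $t_j/\lambda^j\to1$ by the spectral gap. With $B=(b/\lambda)^2\ge1$, it follows that

$$w_j\le B\lambda^j\quad(j\ge1),\qquad c\lambda^k\le t_k\le B\lambda^k. \tag{21}$$

In particular, the functions $h_k$ are uniformly bounded. Condition 2 clearly implies condition 1.

*Condition 3 implies condition 2.* Let $A_1$ count the cycles through node 1 in $G_n-2$, and define $A_2$ symmetrically. Then

$$Z_1-Z_2=A_2-A_1,\qquad E[A_1\mid\xi_1]=h_k(\xi_1)EA_1,\qquad EA_1\asymp(\lambda d)^k/n\to\infty.$$

To verify (4) with $c_n=EA_1$ and $\psi_n=h_k$, it is enough to show that

$$EA_1^2/(EA_1)^2\le Eh_k(\xi_1)^2+o(1). \tag{22}$$

Fix a cycle $\gamma$ through node 1 in the complete graph on the $N$ nodes, and choose another such cycle $\gamma'$ uniformly. The left side of (22) is the mean of

$$\frac{P(\gamma\cup\gamma'\subset G_n)}{(\rho^kt_k)^2}.$$

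This ratio equals $Eh_k(\xi_1)^2$ when the cycles share only node 1. The case $\gamma'=\gamma$ contributes $1/EA_1=o(1)$.

In the remaining cases, the intersection is a disjoint union of paths, where single nodes count as paths. Suppose it has $m$ edges, of which $l$ lie in the component of node 1, and has $j$ other components. Then $(l,j)\ne(0,0)$.

The edges of $\gamma'$ outside $\gamma$ form $j+1$ paths whose interior nodes are off $\gamma$. Integrating over those nodes and using (21) bounds the ratio by $CB^{j+1}(\rho\lambda)^{-m}$. The probability that $\gamma'$ contains the given intersection is at most

$$\frac{2(2k)^j}{(N-1)_{m+j}}\le2(2k)^j(3/n)^{m+j}.$$

There are $l+1$ choices for the component of node 1. Each other component is specified by a starting point and a length. With $z=3/(\lambda d)$, the remaining cases contribute at most

$$C\sum_{(l,j)\ne(0,0)}(l+1)z^l\,\frac1{j!}\left(\frac{6Bk^2}{n(1-z)}\right)^j=O\left(\frac1d+\frac{k^2}n\right)=o(1).$$

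This proves (22), and (5) gives condition 2.

*Condition 1 implies condition 3.* By (3), condition 1 implies

$$\sum_{j\ge2}(j-1)V_j=o(V_1),\qquad\text{where }V_1=(EZ_1)^2\,\frac{k^2}N\operatorname{Var}h_k(\xi_1). \tag{23}$$

Suppose first that $k^2/n\ge c$ along a subsequence. The Hoeffding component of the count indexed by two latent positions $x,y$ is

$$EZ_1\,\frac{k(k-1)}{N(N-1)}\big(g_k(x,y)-h_k(x)-h_k(y)+1\big),\qquad g_k=\frac1{(k-1)t_k}\sum_{j=1}^{k-1}w_jw_{k-j}.$$

The kernels $w_j/\lambda^j$ are uniformly bounded and converge to $\phi\otimes\phi$ in $L^2$. Hence $g_k\to\phi^2\otimes\phi^2$ and $h_k=\int g_k(\cdot,y)\,dy\to\phi^2$ in $L^2$. In particular $\operatorname{Var}\phi^2(\xi_1)>0$. Summing the variances of these components over all pairs of nodes gives

$$\frac{V_2}{V_1}\ge(1+o(1))\frac{k^2}{2n}\operatorname{Var}\phi^2(\xi_1).$$

This contradicts (23), so $k^2/n\to0$.

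Suppose next that $(\lambda d)^k\le Cn$ along a subsequence. Then $k=O(\log n)$ and $d=O(n^{1/3})$, so $k\rho\to0$. Given $\xi$, the part of the count of top degree in the centred edge indicators is

$$\sum_\gamma\prod_{e\in\gamma}\big(\mathbf 1\{e\in G_n\}-\rho w_e\big).$$

Its terms are orthogonal to each other and to the rest of the count. Each of its Hoeffding components involves exactly $k$ nodes. Therefore $V_k\ge(1-b\rho)^kEZ_1\ge cEZ_1$. Since $EZ_1\asymp(\lambda d)^k/k$,

$$\frac{(k-1)V_k}{V_1}\ge\frac{cn}{k\,EZ_1}\ge\frac{cn}{(\lambda d)^k}\ge c.$$

This again contradicts (23), so condition 3 holds. $\square$
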